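\documentclass[11pt,leqno]{article}

\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{rules}{Rule}

\newcommand{\np}{\mbox{\rm NP}}
\newcommand{\sys}{\mathcal{E}}
\newcommand{\lead}{\mathit{lead}}
\newcommand{\poll}{\mathit{poll}}

\begin{document}

\title{Repairing $q^{\delta}$ of $q$ Inadmissible Ballots, No Matter Which or How, Makes Approval Voting Resist Nineteen Types of Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sincere-strategy preference-based approval voting (SP-AV) rewrites every ballot that approves of all candidates or of none. Erd\'elyi, Nowak, and Rothe proved that, with their particular rewrite rule, the system resists $19$ of the $22$ standard types of electoral control in the unique-winner model. We ask how much of this is due to the rule.

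We prove that for each fixed $\delta>0$, the same $19$ resistances hold for \emph{every} rule that leaves admissible ballots alone and makes at least $q^{\delta}$ of the $q$ inadmissible ballots admissible. An adversary who sees the whole election may choose which ballots to repair and how. Under the Exponential Time Hypothesis, $q^{\delta}$ cannot be lowered to $q^{o(1)}$. The three vulnerabilities of SP-AV persist under every polynomial-time rule that treats each ballot separately, whereas a rule that consults a poll resists all $22$ types. Finally, if all inadmissible ballots are repaired, resistance to candidate control survives arbitrary changes to a small constant fraction of the ballots, but changing half of them (rounded up) can make control by adding or deleting candidates easy.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Whoever organizes an election, be it among people or among software agents, may be able to affect its result by deciding who runs, who votes, and in which groups. Bartholdi, Tovey, and Trick~\cite{BTT92} suggested that a voting system is protected against such a \emph{chair} if her task is $\np$-hard. They studied \emph{constructive} control, which aims at a given candidate's victory. Hemaspaandra, Hemaspaandra, and Rothe~\cite{HHR07} added \emph{destructive} control, which aims at preventing it. There are now $22$ standard control types.

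Approval voting resists only four of them, although it is immune to nine. Building on a model of Brams and Sanver~\cite{BS06}, in which each voter ranks the candidates and approves of an initial segment of her ranking, Erd\'elyi, Nowak, and Rothe~\cite{ENR09} defined SP-AV and proved that it resists $19$. SP-AV differs from approval voting in a single respect. A ballot that approves of everybody or of nobody, perhaps because some candidates have dropped out, is called inadmissible, and its approval line is moved by one position.

This rewrite rule has been debated. Its authors observe that the line could be moved elsewhere, and they defend their choice as the least invasive one~\cite[Sect.~2.3]{ENR09}. Later work regards the rewriting of ballots as a drawback that makes the system less natural; see~\cite{BEHHR10} and~\cite[Footnote~3 of the arXiv version]{EFRS15}. We know of no work that asks whether the complexity results depend on the choice. One might expect them to, since the proofs for candidate control in~\cite{ENR09} count exactly the approvals that this rule creates and removes.

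We show that the resistances do not depend on it. They hold for all rules that turn inadmissible ballots into admissible ones, even if the new ballots are insincere or are chosen with knowledge of the entire election. Moreover, almost all inadmissible ballots may be left as they are. For any fixed $\delta>0$, it is enough to repair $q^{\delta}$ out of $q$, and it is enough to attend to the ballots that approve of everybody. The proof uses one reduction for all rules with the same $\delta$. It pits two candidates against each other on ballots where one is first and the other is last, so that every repair has a known effect. The inapproximability of Independent Set then makes up for not knowing which ballots are repaired.

We also determine where the choice of rule does matter. Under the Exponential Time Hypothesis, some rule that repairs $q^{o(1)}$ ballots loses a resistance. The three vulnerabilities of SP-AV are shared by all polynomial-time rules that look at one ballot at a time, but all three disappear if inadmissible ballots are repaired in the light of a poll. Table~\ref{tab:counts} gives the resulting counts. Lastly, we consider rules that also alter some admissible ballots.

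\begin{table}[t]
\centering
{\small
\begin{tabular}{|l||c|c|c||c|c|}
\hline
Number of & Approval & SP-AV & Fallback & Any $\delta$-active rule & Poll Rule\\
\hline\hline
resistances & $4$ & $19$ & $20$ & $\geq 19$ & $22$\\ \hline
immunities & $9$ & $0$ & $0$ & $0$ & $0$\\ \hline
vulnerabilities & $9$ & $3$ & $2$ & at most the other $3$ & $0$\\ \hline\hline
References & \cite{HHR07,ENR09} & \cite{ENR09} & \cite{EFRS15} & \multicolumn{2}{c|}{Theorem~\ref{thm:summary}}\\ \hline
\end{tabular}}
\caption{\label{tab:counts} Counts for the $22$ control types. See Definition~\ref{def:active} for $\delta$-active rules. A resistance is not counted as a possible vulnerability.}
\end{table}

The closest earlier work is~\cite{ENR09}, whose main theorem is the special case of ours for one rule. The pattern of two rivals whose contest encodes a covering problem goes back to the reductions for plurality in~\cite{HHR07}. Among natural systems with a polynomial-time winner problem, the largest published number of resistances that we know of is $20$, for fallback voting~\cite{EFRS15} and normalized range voting~\cite{Men13}. An artificial system that resists all $20$ types considered there is built in~\cite{HHR09}. Hardness results for whole families of systems include those of Lin~\cite{Lin11} for $k$-approval and $k$-veto and the dichotomy of Hemaspaandra, Hemaspaandra, and Schnoor~\cite{HHS14} for adding voters under pure scoring rules. In those families a ballot's effect is a fixed function of that ballot. Our resistance theorem makes no such assumption.

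Section~\ref{sec:prelims} introduces repair rules and the control problems. Section~\ref{sec:results} contains the results and their proofs, and Section~\ref{sec:conclusions} lists some open questions.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Approval Ballots and Repair Rules}

An election $(C,V)$ consists of a set $C$ of candidates and a list $V$ of ballots, one per voter. A ballot $v$ is a strict ranking of $C$ together with an initial segment $S_v$ of approved candidates. We write $a\ b \mid c$ for the ballot that ranks $a$ first and $c$ last and approves of $a$ and $b$. A set within a ballot stands for its members in a fixed order, dots stand for all unlisted candidates, and $B-b$ abbreviates $B-\{b\}$.

Let $\|C\|\geq 2$. A set of candidates is \emph{admissible} for $v$ if it contains $v$'s first candidate and does not contain $v$'s last. If $S_v$ is not admissible, then the ballot is either \emph{empty} ($S_v=\emptyset$) or \emph{full} ($S_v=C$).

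\begin{definition}
\label{def:repair}
A \emph{repair rule} $R$ assigns a set $R_v\subseteq C$ to each ballot $v$ of each election $(C,V)$ with $\|C\|\geq 2$, subject to the following. If $S_v$ is admissible, then $R_v=S_v$. Otherwise, either $R_v=S_v$, or $R_v$ is admissible for $v$, in which case $v$ is said to be \emph{repaired}.

In the voting system $\sys_R$, the score of a candidate is the number of sets $R_v$ containing it, and the candidates of highest score win. A sole candidate always wins.
\end{definition}

We do not require $R_v$ to be an initial segment, nor $R$ to be anonymous, neutral, or computable.

\begin{definition}
\label{def:active}
Let $0<\delta\leq 1$. A repair rule is \emph{$\delta$-active} if, in every election with no empty ballot and exactly $q$ full ballots, it repairs at least $q^{\delta}$ ballots. It is \emph{ballotwise} if $R_v$ depends only on $C$ and on the ballot~$v$.
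\end{definition}

In particular, a rule that always repairs at least $q^{\delta}$ of the $q$ inadmissible ballots is $\delta$-active.

\subsection{Control Problems}

A \emph{slate} is a nonempty set $X\subseteq C$. The election $(X,V)$ is obtained by striking all other candidates from the ballots as they were cast, and the repair rule is applied afresh in each such election. We say that $x$ \emph{beats} $y$ on $X$ if $x$ has the higher score in $(X,V)$.

We use the problems of~\cite{ENR09}. Each instance designates a candidate. In the constructive version (prefix CC) we ask whether the chair can make this candidate the unique winner. In the destructive version (prefix DC) we ask whether she can achieve that it is not the unique winner. Her possible actions are as follows.

\begin{description}
\item[Adding candidates.] She adds to the qualified candidates some from a given set of spoilers, either up to a given limit (AC) or without limit (AUC).
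\item[Deleting candidates (DC).] She deletes candidates other than the designated one, up to a given limit.
\item[Partition of candidates.] She splits $C$ into $C_1$ and $C_2$. The survivors of $(C_1,V)$ meet either all of $C_2$ (PC) or the survivors of $(C_2,V)$ (RPC) in a final round.
\item[Adding or deleting voters (AV, DV).] She adds ballots from a given pool, or deletes ballots, up to a given limit.
\item[Partition of voters (PV).] She splits $V$ into $V_1$ and $V_2$. The survivors of $(C,V_1)$ and $(C,V_2)$ meet in a final round.
\end{description}

Final rounds use all of $V$. In model TP all winners of a subelection survive, and in model TE only a unique winner does. This gives $14$ types of candidate control and eight types of voter control.

\subsection{A Brief Discussion of Repair Rules}

The rule that repairs nothing yields approval voting. SP-AV is obtained from the following rule.

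\begin{rules}[Erd\'elyi, Nowak, and Rothe~\cite{ENR09}]
\label{rul:spav}
An empty ballot is made to approve of just its first candidate, and a full ballot of all but its last.
\end{rules}

This rule is ballotwise and $1$-active. So is the alternative, mentioned in~\cite{ENR09}, of moving the line to the middle. So, too, is the rule that applies Rule~\ref{rul:spav} to full ballots only, which is closer to Brams and Sanver's exclusion of just the vote for everybody~\cite{BS06}. A repair rule need not be imposed by an authority. It can equally describe voters who revise their own ballots, in whatever way they like, once these have become inadmissible.

Such voters might well look at a poll. The next rule is modeled on the polling responses studied by Brams and Fishburn~\cite{BF83} and Laslier~\cite{Las09}.

\begin{rules}[Poll Rule]
\label{rul:poll}
Let $\poll(x)$ be the number of admissible ballots approving of~$x$. Call $x$ a \emph{front-runner} if at most one candidate has a larger poll value than~$x$. On each inadmissible ballot, the line is placed directly behind that ballot's highest-ranked front-runner.
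\end{rules}

There are always at least two front-runners, so the new ballots are admissible. The Poll Rule is thus $1$-active. It is also anonymous, neutral, and computable in polynomial time.

\subsection{Susceptibility, Vulnerability, and Resistance}

Following~\cite{BTT92,HHR07,HHR09}, a system is \emph{susceptible} to a control type if in some instance the chair's goal is not met initially but can be reached by her action. Otherwise it is \emph{immune}. A susceptible system is \emph{vulnerable} if the control problem is in P, and \emph{resistant} if that problem is $\np$-hard.

Let $\alpha(G)$ be the largest size of an independent set in a graph $G$. We need two known gap theorems, both of which hold for deterministic polynomial-time many-one reductions.

\begin{fact}[H\aa stad~\cite{Has99}, Zuckerman~\cite{Zuc07}]
\label{fac:large}
For each $\varepsilon>0$ it is $\np$-hard to distinguish, among graphs $G$ with $s$ vertices, those with $\alpha(G)\geq s^{1-\varepsilon}$ from those with $\alpha(G)\leq s^{\varepsilon}$.
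\end{fact}

\begin{fact}[Papadimitriou and Yannakakis~\cite{PY91}, Arora et al.~\cite{ALMSS98}]
\label{fac:linear}
There are constants $\Delta$ and $\gamma\in(0,1)$ such that, given a graph $G$ with $s$ vertices and maximum degree at most $\Delta$ and an integer $K$ with $\gamma s\leq K\leq s$, it is $\np$-hard to distinguish $\alpha(G)\geq K+\gamma s$ from $\alpha(G)\leq K-\gamma s$.
\end{fact}

In both cases we may assume that $G$ has an edge and that $s$ exceeds any given constant, since the other instances are easy.

\section{Results for Repair Rules}
\label{sec:results}

Our main theorem is summarized in Table~\ref{tab:summary} and proven in Sections~\ref{sec:susceptibility}--\ref{sec:voter}. Sections~\ref{sec:fewer} and~\ref{sec:altering} examine how far its hypotheses can be weakened.

\begin{theorem}
\label{thm:summary}
\begin{enumerate}
\item For each fixed $\delta>0$ and every $\delta$-active repair rule $R$, the system $\sys_R$ is resistant to all $22$ control types except possibly DCAV, DCDV, and DCPV-TE.
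\item For every ballotwise, polynomial-time computable repair rule $R$, the system $\sys_R$ is vulnerable to DCAV, DCDV, and DCPV-TE.
\item For the Poll Rule $R$, the system $\sys_R$ is resistant to all $22$ control types.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering
{\small
\begin{tabular}{|l||c|c||c|c||c|c|}
\hline
 & \multicolumn{2}{c||}{$\delta$-active} & \multicolumn{2}{c||}{Also ballotwise} & \multicolumn{2}{c|}{Poll Rule}\\ \cline{2-7}
Control by & CC & DC & CC & DC & CC & DC\\ \hline\hline
Any of the seven candidate actions & R & R & R & R & R & R\\ \hline
Adding voters & R & S & R & V & R & R\\ \hline
Deleting voters & R & S & R & V & R & R\\ \hline
Partition of voters, TE & R & S & R & V & R & R\\ \hline
Partition of voters, TP & R & R & R & R & R & R\\ \hline
\end{tabular}}
\caption{\label{tab:summary} R stands for resistant, V for vulnerable, and S for susceptible with a complexity that depends on the rule. The V entries assume a polynomial-time rule. The middle pair of columns contains SP-AV as a special case.}
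\end{table}

\subsection{Susceptibility}
\label{sec:susceptibility}

\begin{lemma}
\label{lem:susceptible}
For every repair rule $R$, the system $\sys_R$ is susceptible to CCAV, DCAV, CCDV, DCDV, and DCPV-TE.
\end{lemma}

\begin{proof}
With the two ballots $c\ a\mid b$ and $c\ b\mid a$, the unique winner is $c$. Deleting either ballot creates a tie, and so does adding the ballot $a\mid b\ c$. Reversing these actions gives the two constructive cases. If the two ballots are put into separate subelections, both end in ties, and nobody survives in model TE.
\end{proof}

For each of the other $17$ types, the reduction below produces only instances in which the chair's goal is not met initially. Any positive instance it produces therefore witnesses susceptibility.

\subsection{Candidate Control}
\label{sec:candidate}

Thirteen of the $14$ types can be handled together. Call an election with candidate set $C=B\cup\{c,w\}$ a \emph{duel} if
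\begin{enumerate}
\item[(D1)] on every slate, each member of $\{c,w\}$ that is present beats each member of $B$ that is present, and
\item[(D2)] $c$ beats $w$ on $\{c,w\}$ and on $C$.
\end{enumerate}
We turn a duel into a control instance by designating $w$ in the constructive cases and $c$ in the destructive cases. For adding candidates, $c$ and $w$ are qualified and $B$ is the set of spoilers. Where a limit is needed, it is $\|B\|$. By (D1) and (D2), $c$ is initially the unique winner.

\begin{lemma}
\label{lem:duel}
Consider a duel and any type of candidate control other than CCDC.
\begin{enumerate}
\item If $c$ beats $w$ on every slate containing both, the chair cannot reach her goal.
\item If $w$ beats $c$ on some slate $X$ containing both, she can.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case, (D1) shows that $c$ is the unique winner of every slate containing~$c$. None of the actions in question can remove $c$ directly, and in a partition $c$ either skips or survives the first round. Hence $c$ is always the unique overall winner.

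In the second case, $w$ is the unique winner of $X$. The chair can add $X\cap B$, or delete $C-X$, or use the partition $C_1=X$, $C_2=C-X$. With this partition the final round contains $w$ but not $c$, under either tie-handling model and with or without run-off. By (D1), $w$ is its unique winner.
\end{proof}

\begin{construction}
\label{con:main}
Let $G=(B,E)$ be a graph with $s$ vertices and at least one edge, and let $K$ and $L$ be positive integers. Put $n_1=s+K+L\|E\|$. The candidate set is $C=B\cup\{c,w\}$, and $V$ consists of these $3n_1$ ballots:
\begin{enumerate}
\item for each $b\in B$, one ballot $\ w\ (B-b)\ c\mid b$;
\item $K$ ballots $\ c\ B\mid w$;
\item for each edge $e\in E$, viewed as a two-element set, $L$ ballots $\ c\ (B-e)\ w\mid e$;
\item $2n_1$ ballots $\ c\ w\mid B$.
\end{enumerate}
For $I\subseteq B$, let $\lead(I)$ be the score of $w$ minus the score of $c$ on the slate $C-I$.
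\end{construction}

On a slate that meets both $B$ and $\{c,w\}$, the ballots of group~4 are admissible and outweigh the $n_1$ others. So (D1) holds for every repair rule, with a margin of at least~$n_1$.

\begin{proposition}
\label{pro:lead}
Let $R$ be $\delta$-active, let $d\geq 1/\delta$ be an integer, and let $L=(2s)^d$.
\begin{enumerate}
\item If $I$ is independent in $G$, then $\|I\|^{1/d}-K\leq\lead(I)\leq\|I\|-K$.
\item If $I$ is not independent, then $\lead(I)\leq -K$.
\end{enumerate}
\end{proposition}

\begin{proof}
Every ballot approves of $c$, so none is empty on $C-I$. Group~2 is admissible and contributes $-K$ to $\lead(I)$. Every other ballot approves of both $c$ and $w$ and contributes zero unless it is repaired. The full ballots on $C-I$ are exactly the following.
\begin{itemize}
\item The group-1 ballots with $b\in I$. They rank $w$ first and $c$ last, so each contributes $+1$ if it is repaired, however this is done.
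\item The group-3 ballots with $e\subseteq I$ and, if $I=B$, the group-4 ballots. They rank $c$ first and $w$ last, so each contributes $-1$ if it is repaired.
\end{itemize}
If $I$ is independent, then $I\neq B$, and the only full ballots are $\|I\|$ ballots of the first kind. Between $\|I\|^{1/d}$ and $\|I\|$ of them are repaired.

If $I$ contains an edge, then at least $L$ ballots are full, so at least $2s$ are repaired. At most $s$ of these are of the first kind, and hence at least $s$ are of the second. Thus $\lead(I)\leq s-s-K$.
\end{proof}

We now fix the parameters for a given $\delta$. Let $d=\lceil 1/\delta\rceil$ and $\varepsilon=1/(d+2)$. For a graph as in Fact~\ref{fac:large}, take
\[
L=(2s)^d\qquad\mbox{and}\qquad K=\lfloor s^{\varepsilon}\rfloor+1 .
\]
Since $d$ is constant, the election can be built in polynomial time. Since $(1-\varepsilon)/d>\varepsilon$, we may assume $s^{(1-\varepsilon)/d}>K$. Proposition~\ref{pro:lead} gives (D2), as well as
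\begin{align}
\alpha(G)\leq s^{\varepsilon} &\ \Longrightarrow\ \lead(I)<0\mbox{ for every }I\subseteq B, \label{eq:no}\\
\alpha(G)\geq s^{1-\varepsilon} &\ \Longrightarrow\ \lead(I)>0\mbox{ for some independent }I\neq\emptyset. \label{eq:yes}
\end{align}
Together with Lemma~\ref{lem:duel}, this proves the following.

\begin{theorem}
\label{thm:thirteen}
If $R$ is $\delta$-active for some fixed $\delta>0$, then $\sys_R$ is resistant to all types of candidate control other than CCDC.
\end{theorem}

In a duel the chair could make $w$ win by deleting $c$. For the remaining type we add ballots that punish this move.

\begin{theorem}
\label{thm:ccdc}
If $R$ is $\delta$-active for some fixed $\delta>0$, then $\sys_R$ is resistant to CCDC.
\end{theorem}

\begin{proof}
Start from the election above, which has $n_0=3n_1$ ballots. Let $H=(2n_0+1)^d$, and add $H$ copies of each of
\[
B\ w\mid c,\qquad B\ c\mid w,\qquad c\ w\mid B .
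\]
Designate $w$ and set the limit to $s-1$, so that at least one member of $B$ remains. If no new ballot is repaired, the new ballots give every candidate $2H$ approvals.

Suppose $c$ is not deleted. Then all new ballots are admissible, and the empty and full ballots are the same as before. So (D1) and the bounds of Proposition~\ref{pro:lead} remain valid on this slate. In particular, $w$ does not win initially.

Suppose $c$ is deleted, and let $b$ be the first remaining member of $B$ in the fixed order. No ballot is empty, as each approves of $w$ or of $b$. Among the new ballots, exactly the $H$ copies of $B\ w\mid c$ are full, and they rank $b$ first and $w$ last. At least $2n_0+1$ ballots are repaired, so at least $n_0+1$ new ones are. The new ballots thus put $b$ ahead of $w$ by more than $n_0$, which the $n_0$ old ballots cannot offset. Hence $w$ does not win.

By~(\ref{eq:no}), control is impossible if $\alpha(G)\leq s^{\varepsilon}$. If $\alpha(G)\geq s^{1-\varepsilon}$, the chair succeeds by deleting a maximum independent set, which has at most $s-1$ members.
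\end{proof}

\subsection{Voter Control}
\label{sec:voter}

Construction~\ref{con:main} also settles partition of voters in model TP, because the chair can use group~1 to select the slate of the final round.

\begin{theorem}
\label{thm:pvtp}
If $R$ is $\delta$-active for some fixed $\delta>0$, then $\sys_R$ is resistant to CCPV-TP and DCPV-TP.
\end{theorem}

\begin{proof}
Use the election of Theorem~\ref{thm:thirteen}, designating $w$ and $c$, respectively. Over $C$, every ballot is admissible and approves of $c$. So $c$ is a winner of every subelection and always reaches the final round. If $\alpha(G)\leq s^{\varepsilon}$, then $c$ is the unique winner of that round by~(\ref{eq:no}) and (D1).

If $\alpha(G)\geq s^{1-\varepsilon}$, take $I$ as in~(\ref{eq:yes}). Let $V_1$ consist of the group-1 ballots for the members of~$I$, and let $V_2$ consist of all others. The winners of $(C,V_1)$ are the candidates approved of by all these ballots, that is, the members of $C-I$. The unique winner of $(C,V_2)$ is $c$, since group~2 disapproves of $w$ and group~4 disapproves of all of $B$. The final slate is therefore $C-I$, and $w$ is its unique winner.
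\end{proof}

The other three constructive types need no repairs at all. Here the reductions of~\cite{HHR07,ENR09} carry over.

\begin{theorem}
\label{thm:inherited}
For every repair rule $R$, the system $\sys_R$ is resistant to CCAV, CCDV, and CCPV-TE.
\end{theorem}

\begin{proof}
CCAV and CCDV are $\np$-hard for SP-AV~\cite{ENR09}. The candidate set never changes in these problems, so applying Rule~\ref{rul:spav} to all input ballots preserves the answer. They are thus $\np$-hard on instances with only admissible ballots, and there all repair rules agree.

For CCPV-TE, the reduction in~\cite[Sect.~3.3]{ENR09} maps an instance of Exact Cover by Three-Sets (X3C) with $3m$ elements and $n\geq m$ sets to an election with only admissible ballots. It has a designated candidate $w$ and a rival $y$ with the following properties.
\begin{itemize}
\item If there is an exact cover, some partition makes $w$ the unique winner of one subelection and produces a tie in the other.
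\item If there is none, then whenever $w$ is the unique winner of one subelection, $y$ is the unique winner of the other.
\item There are $2n$ ballots approving of $y$ but not $w$, and $n$ approving of $w$ but not $y$. The remaining ballots approve of neither and rank $y$ above~$w$.
\end{itemize}
The first two properties involve only admissible ballots, so they hold for $\sys_R$. By the third, $w$ does not win initially, and $y$ beats $w$ on $\{w,y\}$ whichever ballots are repaired. So the reduction is correct for $\sys_R$.
\end{proof}

This completes the proof of the first part of Theorem~\ref{thm:summary}. For the second part, we check that the algorithms of~\cite{HHR07,ENR09} need nothing from Rule~\ref{rul:spav} beyond its being ballotwise.

\begin{theorem}
\label{thm:vulnerable}
If $R$ is ballotwise and polynomial-time computable, then $\sys_R$ is vulnerable to DCAV, DCDV, and DCPV-TE.
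\end{theorem}

\begin{proof}
Let $c$ be designated, and assume $\|C\|\geq 2$. Compute all sets $R_v$ over $C$. They do not depend on which other ballots are present. For DCAV and DCDV, try each rival $x$. Add as many ballots as possible that count for $x$ but not $c$, or delete as many as possible that count for $c$ but not~$x$.

In DCPV-TE a partition is successful exactly if
\begin{enumerate}
\item[(a)] $c$ is the unique winner of neither subelection, or
\item[(b)] some $x\neq c$ that $c$ does not beat in $(\{c,x\},V)$ is the unique winner of a subelection.
\end{enumerate}
For (a), try all $x,y\neq c$, possibly equal. Decide by dynamic programming over the two score differences, which are bounded by $\|V\|$, whether $x$ can score at least as much as $c$ in $V_1$ while $y$ does so in $V_2$.

For (b), $x$ is the unique winner of some sublist of $V$ if and only if no other candidate belongs to all sets $R_v$ that contain $x$. Indeed, such a candidate scores at least as much as $x$ in every sublist. If there is none, the sublist of ballots that count for $x$ will do.
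\end{proof}

\begin{theorem}
\label{thm:poll}
For the Poll Rule $R$, the system $\sys_R$ is resistant to DCAV, DCDV, and DCPV-TE.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:susceptible} gives susceptibility.

\emph{Adding and deleting voters.} Take an instance of CCAV or CCDV with admissible ballots, as in Theorem~\ref{thm:inherited}. Let it have candidate set $A$, designated candidate $w$, a total of $n$ ballots (including the pool), and limit $\ell\leq n$. Append two new candidates $c$ and $z$ to the end of each ballot. Let $N=2n+1$, and register these additional ballots:
\begin{enumerate}
\item $N$ ballots $\ c\mid A\ z$;
\item $N$ ballots $\ c\ A\mid z$;
\item $3N$ empty ballots $\ \mid z\ c\ A$;
\item $3N$ empty ballots $\ \mid (A-w)\ z\ w\ c$.
\end{enumerate}
Designate $c$ and keep the limit. After any permitted action, let $N_i$ be the number of ballots left in group~$i$, and let $\sigma(x)\leq n$ be the number of approvals of $x\in A$ from the old ballots now present. As $N_1>n$ and $N_2>0$, we have
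\[
\poll(c)=N_1+N_2\ >\ \poll(x)=N_2+\sigma(x)\ >\ \poll(z)=0 .
\]
So the front-runners are $c$ and the maximizers of $\sigma$. Group~3 then approves of exactly $z$ and $c$. Group~4 never approves of $c$, and it approves of $z$ if and only if $w$ is the only maximizer of $\sigma$.

Candidate $c$ leads each $x\in A$ by at least $N_1+N_3-N_4-n\geq N-\ell-n>0$. The lead of $c$ over $z$ is $N_1+N_2-N_4\leq\ell-N<0$ if $w$ is the only maximizer, and it is $N_1+N_2>0$ otherwise. Thus $c$ fails to be the unique winner exactly if the action makes $w$ the unique winner on the old ballots.

\emph{Partition of voters.} Take an instance of X3C, which is $\np$-complete~\cite{GJ79}: a nonempty set $B$ and a family $\mathcal{S}$ of three-element subsets, some subfamily of which is to partition $B$. Add a new element $b_0$ to $B$ and the set $\{b_0\}$ to $\mathcal{S}$. This preserves the answer and ensures $\|B\|\geq 4$.

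The candidates are $c,w,z_1,z_2,z_3$ and, for each $b\in B$, three candidates $b$, $\hat b$, and $y_b$. Write $Y=\{y_b : b\in B\}$ and $\hat S=\{\hat b : b\in S\}$, and let $N=\|\mathcal{S}\|+\|B\|+1$. The ballots are:
\begin{enumerate}
\item for each $S\in\mathcal{S}$, one ballot $\ S\ \hat S\mid w\ c\ \cdots$;
\item for each $b\in B$, one empty ballot $\ \mid (Y-y_b)\ w\ b\ y_b\ c\ \cdots$;
\item $3N$ ballots $\ c\mid\cdots$ and, for $i=1,2,3$, $N$ ballots $\ z_i\mid w\ c\ \cdots$.
\end{enumerate}
Designate $c$. For any partition and any $x,y\neq c$, the score of $x$ in $V_1$ and the score of $y$ in $V_2$ add up to less than $3N$, while the two scores of $c$ add up to at least $3N$. So $c$ is the unique winner of at least one subelection. On two candidates the system is majority rule. A majority prefers $w$ to $c$, and $c$ is ranked above any other candidate on at least $5N$ of the fewer than $7N$ ballots. Hence control is possible if and only if $w$ is the unique winner of $(C,V_1)$ for some sublist $V_1$.

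Given an exact cover, let $V_1$ consist of the corresponding group-1 ballots and all of group~2. The front-runners are the members of $B\cup\hat B$, so the group-2 ballot of $b$ approves of $Y-y_b$, $w$, and $b$. Now $w$ scores $\|B\|$, each member of $Y$ scores $\|B\|-1$, and everybody else scores at most two. So $w$ is the unique winner.

Conversely, let $w$ be the unique winner of $(C,V_1)$. Note that $\poll(w)=0$. If $w$ were a front-runner, then every candidate would be one, and no repaired ballot would approve of~$w$. So $w$ is not a front-runner, and all front-runners have positive poll values.

Fix $b\in B$. Since $w$ beats $y_b$, some ballot counts for $w$ but not for $y_b$. This can only be the group-2 ballot of $b$, with its line directly behind $b$. So every $b\in B$ is a front-runner. If $\poll(b)>\poll(b')$ for some $b,b'\in B$, then both $b$ and $\hat b$ would be ahead of $b'$, which is impossible. All members of $B$ therefore have the same positive poll value, and this value is one because $\poll(b_0)\leq 1$. Hence the group-1 ballots in $V_1$ form an exact cover.
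\end{proof}

Since the Poll Rule is $1$-active, the proof of Theorem~\ref{thm:summary} is complete.

\subsection{Repairing Fewer Ballots}
\label{sec:fewer}

Let $r$ be a nondecreasing function with $1\leq r(n)\leq n$ that is computable in time polynomial in~$n$. Let $R^r$ be the rule that, in an election with $n$ ballots, applies Rule~\ref{rul:spav} to the first $r(n)$ inadmissible ballots in the list, or to all of them if there are fewer. It always repairs at least $r(q)$ out of $q$ inadmissible ballots.

\begin{theorem}
\label{thm:fewer}
For $\sys_{R^r}$, the problem DCDC with $m$ candidates and $n$ ballots can be solved in time $(mn+1)^{r(n)}\cdot(m+n)^{O(1)}$. It is therefore in {\rm P} if $r$ is bounded. If $r(n)=n^{o(1)}$, it is not $\np$-hard unless the Exponential Time Hypothesis fails.
\end{theorem}

\begin{proof}
For a ballot $v$ and a candidate $t$, define the \emph{cut} $(v,t)$ as follows. If $v$ disapproves of $t$, the cut deletes all candidates that $v$ ranks above $t$. If $v$ approves of $t$, it deletes all that $v$ ranks below $t$. We claim that if $c$ is not the unique winner of a slate $X\ni c$, then the same is true of a slate $X^*\supseteq X$ obtained from $C$ by at most $r(n)$ cuts. It then suffices to try all sets of at most $r(n)$ cuts that spare $c$ and respect the limit.

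Let $J$ be the set of ballots repaired on $X$. For $v\in J$, let $t_v$ be $v$'s first candidate in $X$ if $v$ is empty on $X$, and its last candidate in $X$ if $v$ is full on $X$. The cuts $(v,t_v)$ with $v\in J$ delete no member of $X$. Let $X^*$ be the slate they leave.

On $X^*$, each $v\in J$ is still empty with first candidate $t_v$, or still full with last candidate $t_v$. Every ballot that is inadmissible on $X^*$ is also inadmissible on the smaller slate $X$. So $J$ is again the set of repaired ballots, and each member of $X$ has the same score on $X^*$ as on $X$. Some rival thus scores at least as much as $c$ on $X^*$, which proves the claim.

For $r(n)=n^{o(1)}$, the running time on inputs of length $N$ is $2^{N^{o(1)}}$. By $\np$-hardness, 3-SAT would then have such an algorithm too, contrary to the Exponential Time Hypothesis~\cite{IP01}.
\end{proof}

Thus the bound $q^{\delta}$ is needed for the $19$ resistances taken together. For two of them, a single repair is enough.

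\begin{proposition}
\label{pro:one}
If $R$ repairs at least one ballot in every election that has a full ballot and no empty one, then $\sys_R$ is resistant to CCAC and DCAC.
\end{proposition}

\begin{proof}
Let $(G,k)$ be an instance of Vertex Cover~\cite{GJ79}, where $G=(B,E)$ has an edge. Take one ballot $c\ (B-e)\ w\mid e$ for each $e\in E$, and $\|E\|+2$ ballots $c\ w\mid B$. In the constructive case add one ballot $w\ B\mid c$. Then (D1) holds. Let $c$ and $w$ be qualified, let $B$ be the set of spoilers, and let the limit be $k$.

If the added spoilers form a vertex cover, all ballots are admissible. Then $w$ ties with $c$ in the destructive case and leads by one in the constructive case. Otherwise some ballots are full, none is empty, and all full ballots rank $c$ first and $w$ last. So $c$ gains at least one approval relative to $w$. Hence the chair can dethrone $c$, or make $w$ the unique winner, exactly by adding a vertex cover.
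\end{proof}

\subsection{Altering Admissible Ballots}
\label{sec:altering}

So far, admissible ballots were never changed. For candidate control this requirement can be relaxed.

\begin{theorem}
\label{thm:noise}
There is a constant $\theta>0$ with the following property. Let $R$ be a $1$-active repair rule. Let $\sys$ be any system that works like $\sys_R$, except that in each election with $n$ ballots it replaces up to $\theta n$ of the sets $R_v$ by arbitrary sets of candidates. Then $\sys$ is resistant to all $14$ types of candidate control.
\end{theorem}

\begin{proof}
Take $(G,K)$ as in Fact~\ref{fac:linear}, and use Construction~\ref{con:main} with $L=1$. Then $s\leq n_1\leq(\Delta+2)s$. For CCDC, add the ballots from the proof of Theorem~\ref{thm:ccdc}, now with $H=2n_0$. Either election has at most $21n_1$ ballots.

First consider the scores under $\sys_R$, where all full ballots on the slates $C-I$ are repaired. Let $e(I)$ be the number of edges inside $I$. By the list in the proof of Proposition~\ref{pro:lead},
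\[
\lead(I)\leq\|I\|-e(I)-K,
\]
with equality unless $I=B$. Removing one endpoint of each edge in $I$ leaves an independent set, so $\|I\|-e(I)\leq\alpha(G)$. Consequently, $\lead(I)\leq-\gamma s$ for all $I$ if $\alpha(G)\leq K-\gamma s$, and $\lead(I)\geq\gamma s$ for a maximum independent set $I$ if $\alpha(G)\geq K+\gamma s$.

The other inequalities used in Section~\ref{sec:candidate} also hold with margin at least $\gamma s$. The margin in (D1) is at least $n_1$. For (D2), we have $\lead(\emptyset)=-K$ and $\lead(B)\leq s-2n_1\leq -s$. In the CCDC instance, if $c$ is deleted, the first remaining member of $B$ leads $w$ by at least $H-n_0\geq s$.

Replacing one set changes the difference between two scores by at most two. With $\theta=\gamma/(43(\Delta+2))$, the total change is less than $\gamma s$. So all these inequalities remain strict under $\sys$, and the arguments of Lemma~\ref{lem:duel} and Theorem~\ref{thm:ccdc} apply.
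\end{proof}

Some restriction on the number of altered ballots is necessary, even if they must remain sincere and admissible. Recall that a \emph{Condorcet winner} is preferred to each rival by a strict majority. The next proof uses the critical strategies of Brams and Sanver~\cite{BS06}, in which voters approve of all candidates down to a given one.

\begin{proposition}
\label{pro:half}
There is a polynomial-time system that first applies Rule~\ref{rul:spav} and then moves the lines of at most $\lceil n/2\rceil$ of the $n$ ballots to other admissible positions, and for which all six problems of control by adding or deleting candidates are in~{\rm P}.
\end{proposition}

\begin{proof}
We arrange that a candidate is the unique winner if and only if it is the Condorcet winner.

Suppose $x$ is the Condorcet winner. More than $n/2$ ballots do not rank $x$ last. Choose $\lceil n/2\rceil$ of them, and put their lines directly behind $x$. Let $y\neq x$, and let $p<n/2$ be the number of ballots ranking $y$ above $x$. Count $+1$ for each chosen ballot and $-1$ for each ballot ranking $y$ above $x$. Every ballot contributes at least its count to the lead of $x$ over $y$. This lead is therefore at least $\lceil n/2\rceil-p>0$.

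Suppose there is no Condorcet winner. If Rule~\ref{rul:spav} yields no unique winner, change nothing. Otherwise let $x$ be the unique winner. Choose a rival $y$ and $\lceil n/2\rceil$ ballots ranking $y$ above $x$. Move their lines, one position at a time, towards the position directly behind $y$. At the end $y$ would score at least as much as $x$. Stop as soon as $x$ is no longer the unique winner. Since each step changes just one score by one, $x$ is then tied for first place.

Now a candidate $c$ is the unique winner of a slate exactly if the slate avoids every rival to whom $c$ is not preferred by a strict majority. This set of rivals does not depend on the slate. So, as for Condorcet voting~\cite{BTT92,HHR07}, all six problems can be decided by inspecting that set.
\end{proof}

\section{Conclusions and Open Questions}
\label{sec:conclusions}

The $19$ resistances of SP-AV owe nothing to the details of its rewrite rule. They appear as soon as $q^{\delta}$ out of $q$ full ballots are made admissible, whether by the system or by the voters themselves, provided that admissible ballots are left alone. Among polynomial-time ballotwise rules that repair all full ballots, the choice affects none of the $22$ classifications, so it can be made on other grounds. Rules that look at the other ballots can differ from SP-AV, but as long as they are $\delta$-active they can differ only on three destructive types, and the Poll Rule resists all three. These are worst-case statements, and the degree of our main reduction grows as $\delta$ shrinks.

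Three questions remain. First, our constructions rely on full ballots, and we do not know whether repairing $q^{\delta}$ of the $q$ \emph{empty} ballots always yields all $19$ resistances. Second, Theorem~\ref{thm:noise} and Proposition~\ref{pro:half} place the fraction of ballots that may safely be altered between a small constant and one half, and its exact value is open. Third, we have realized two of the eight conceivable combinations of resistance and vulnerability to DCAV, DCDV, and DCPV-TE. It would be interesting to know which of the other six arise from natural repair rules.

\end{document}
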